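\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mc}{\mathcal}
\newcommand{\ov}{\overline}

\begin{document}

\title{Optimal $k$-clique covers and equality in the semidefinite sandwich theorem for $k$-colorable subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barkel and Sotirov proved that a semidefinite programming bound $\theta_k$ lies between the order $\alpha_k$ of a largest $k$-colorable induced subgraph and the $k$-clique cover number. Hence the common value of these parameters can be computed for $k$-perfect graphs. We strengthen this result in three ways.
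First, we compute optimal solutions. For every fixed $k$, a largest $k$-colorable induced subgraph and an optimal $k$-clique cover of a $k$-perfect graph can be found in polynomial time. For totally perfect graphs, $k$ may be part of the input.
Second, we prove converses. If $\theta_k=\alpha_k$ for all vertex weights, then the whole sandwich collapses for all integer weights. A perfect graph is $k$-perfect if and only if $\theta_k$ is an integer on each of its induced subgraphs.
Third, every perfect graph on $n$ vertices satisfies $n-\alpha_k\le\frac{k+2}{2}(n-\theta_k)$, and the factor cannot be replaced by a number below $k/2$.
\end{abstract}

\section{Introduction}

The maximum $k$-colorable subgraph (M$k$CS) problem asks for a largest set of vertices of a graph $G=(V,E)$ that is a union of $k$ stable sets. We write $\alpha_k(G)$ for the size of such a set. A \emph{$k$-clique cover} of $G$ is a partition of $V$ into cliques $Q_1,\dots,Q_r$ and a remaining set $S$, and its \emph{cost} is $kr+|S|$. The least cost is the \emph{$k$-clique cover number} $\Psi_k(\ov G)$. A $k$-colorable set has at most $k$ vertices in any clique, so $\alpha_k(G)\le\Psi_k(\ov G)$. Following Lov\'asz~\cite{Lov83}, $G$ is \emph{$k$-perfect} if equality holds for all its induced subgraphs, and \emph{totally perfect} if it is $k$-perfect for all $k\ge1$. The $1$-perfect graphs are the perfect graphs.

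Several classical min--max theorems state that a class of graphs is totally perfect. Examples are comparability graphs~\cite{GK}, their complements~\cite{Greene}, line graphs of bipartite graphs~\cite{Lov83} and balanced graphs~\cite{Berge}. Cameron~\cite{Cameron} related total perfection to box-total dual integrality, see also~\cite{DZZ}. Perfection alone does not make the problem easy, since computing $\alpha_2$ is NP-hard for perfect graphs~\cite{AKKLR}.

A second line of work uses semidefinite programming (SDP) and starts with the generalized $\vartheta$-number of Narasimhan and Manber~\cite{NM}. Kuryatnikova, Sotirov and Vera~\cite{KSV} introduced the matrix-lifting bound $\theta_k(G)$, and Barkel and Sotirov~\cite[Theorems 3.5 and 3.6]{BS} proved that
\begin{equation}\label{eq:sandwich}
\alpha_k(G)\le\theta_k(G)\le\Psi_k(\ov G).
\end{equation}
They concluded that the numbers $\alpha_k(G)$ and $\Psi_k(\ov G)$ can be computed in polynomial time when $G$ is $k$-perfect. Carli Silva, Coutinho, Oliveira and Tun\c{c}el~\cite{CCOT} studied the associated $k$-fold theta body and proved a weighted sandwich theorem for a related nonconvex parameter. Coutinho and Higino~\cite{CH} proved the conjecture from~\cite{KSV} that $\theta_k$ is at most the nonnegative variant of the generalized $\vartheta$-number.

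For $k=1$, the theory of Gr\"otschel, Lov\'asz and Schrijver gives more than optimal values. It produces an optimal clique cover of a perfect graph~\cite{GLS84}, and it shows that the SDP bound is exact for all weights only if the graph is perfect~\cite{GLS86}. Their algorithm relies on solving weighted clique problems by SDP, which in turn relies on the replication lemma. For $k\ge3$ this route is not directly available. Every $k$-colorable graph is $k$-perfect, so $k$-perfect graphs need not be perfect and are not closed under replication of vertices.

\subsection{Main results and outline}

Our main result is Theorem~\ref{thm:main}. Given a $k$-perfect graph on $n$ vertices, we find a largest $k$-colorable set and an optimal $k$-clique cover in time $n^{k+O(1)}$. If the graph is also perfect, the time is $n^{O(1)}$ with an exponent independent of $k$. The $k$-colorable set comes from a standard self-reduction, and the difficulty lies in the cover. To the best of our knowledge, no polynomial algorithm for the cover was known for the class of $k$-perfect graphs with $k\ge2$.

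The algorithm rests on two structural results. The first says that $k$-perfection follows from the fractional version of the min--max relation (Corollary~\ref{cor:frac}). The second says that every $k$-perfect graph satisfies $\chi(G)\le\max\{k,\omega(G)\}$ (Theorem~\ref{thm:chi}).

We then prove converses of the implication that $\alpha_k=\Psi_k$ forces $\alpha_k=\theta_k$. For every graph and every $k$, if the left inequality in~\eqref{eq:sandwich} is tight for all weights, then so is the right one (Theorem~\ref{thm:weighted}). If $G$ is perfect or $k\le2$, then $G$ is $k$-perfect as soon as $\theta_k$ is an integer on all its induced subgraphs (Theorem~\ref{thm:integer}). In particular, integrality characterizes the totally perfect graphs.

Finally, we consider all perfect graphs, the class for which Lov\'asz~\cite{Lov83} asked about the computability of $\alpha_k$ and $\Psi_k$. We show that $n-\theta_k$ approximates $n-\alpha_k$ within a factor $(k+2)/2$, and that the best factor is at least $k/2$ (Theorem~\ref{thm:reverse}). We also show that computing $\Psi_k$ exactly on this class is NP-hard for each fixed $k\ge2$.

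Section~\ref{sec:relax} introduces the relaxations. Sections~\ref{sec:frac} and~\ref{sec:cliques} contain the structural results, and Section~\ref{sec:alg} contains the algorithm. The converses are proved in Section~\ref{sec:equality}. Section~\ref{sec:beyond} gives the reverse inequality and the hardness results, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}

Graphs are simple, $V=\{1,\dots,n\}$, and $k$ is a positive integer. We write $\alpha$, $\omega$ and $\chi$ for the stability, clique and chromatic number. All parameters of the graph without vertices are zero. The all-ones vector and matrix are $e$ and $J$, and $\one_S$ is the indicator vector of $S$. We put $\one_v=\one_{\{v\}}$ and $x(S)=\sum_{v\in S}x_v$. Inequalities between vectors or matrices are entrywise, and $X\succeq0$ means that $X$ is positive semidefinite. For $R\subseteq V$, the set $N(R)$ consists of the vertices adjacent to every vertex of $R$, with $N(\emptyset)=V$. Constants hidden in $O(1)$ do not depend on $k$.

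\section{Relaxations of the M$k$CS problem}\label{sec:relax}

Let $\mc T_k(G)$ be the set of vectors $\diag(X)$, where $X$ ranges over the symmetric matrices with
\begin{equation}\label{eq:sdp}
X_{ij}=0\quad\forall\{i,j\}\in E,\qquad
\hat X=\begin{pmatrix}k&\diag(X)^\top\\ \diag(X)&X\end{pmatrix}\succeq0,\qquad
X\ge0,\qquad \diag(X)\le e.
\end{equation}
By definition, $\theta_k(G)=\max\{e^\top x:x\in\mc T_k(G)\}$. We compare this convex set with two polytopes:
\begin{align*}
\mc C_k(G)&=\operatorname{conv}\{\one_A:\ \chi(G[A])\le k\},\\
\mc P_k(G)&=\{x\in[0,1]^n:\ x(Q)\le k\text{ for every clique }Q\}.
\end{align*}
The following lemma collects known facts, see~\cite{BS,CCOT,CH}.

\begin{lemma}\label{lem:bodies}
We have $\mc T_k(G)=k\mc T_1(G)\cap[0,1]^n$ and $\mc C_k(G)\subseteq\mc T_k(G)\subseteq\mc P_k(G)$. If $G$ is perfect, then $\mc T_k(G)=\mc P_k(G)$.
\end{lemma}

\begin{proof}
Let $x=\diag(X)$. By the Schur complement, $\hat X\succeq0$ is equivalent to $X/k\succeq(x/k)(x/k)^\top$. This gives the first identity. If $A$ is partitioned into stable sets $I_1,\dots,I_k$, then $X=\sum_c\one_{I_c}\one_{I_c}^\top$ satisfies~\eqref{eq:sdp}, so $\one_A\in\mc T_k(G)$. For a clique $Q$, the quadratic form of $\hat X$ at $(1,-\one_Q)$ equals $k-x(Q)$, so $\mc T_k(G)\subseteq\mc P_k(G)$.

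If $G$ is perfect, then $\mc C_1(G)=\mc P_1(G)$ by the theorem of Fulkerson and Chv\'atal~\cite{Chv}. Hence $\mc T_1(G)=\mc P_1(G)$, and $\mc T_k(G)=k\mc P_1(G)\cap[0,1]^n=\mc P_k(G)$.
\end{proof}

For $w\in\mathbb Z^n_+$, let $\alpha_k(G,w)$, $\theta_k(G,w)$ and $\Psi_k^*(\ov G,w)$ be the maxima of $w^\top x$ over $\mc C_k(G)$, $\mc T_k(G)$ and $\mc P_k(G)$, respectively. Linear programming duality gives
\begin{equation}\label{eq:dual}
\Psi_k^*(\ov G,w)=\min\Big\{k\sum_Qy_Q+z(V):\ \sum_Qy_Q\one_Q+z\ge w,\ \ y\ge0,\ z\ge0\Big\},
\end{equation}
where $Q$ ranges over the nonempty cliques. Let $\Psi_k(\ov G,w)$ be the same minimum over integer $y$ and $z$. By Lemma~\ref{lem:bodies},
\begin{equation}\label{eq:chain}
\alpha_k(G,w)\le\theta_k(G,w)\le\Psi_k^*(\ov G,w)\le\Psi_k(\ov G,w).
\end{equation}
Deleting a vertex of weight zero changes none of these four numbers. For $w=\one_U$ they are the unweighted parameters of $G[U]$, and we omit $w$ when $w=e$.

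\section{Fractional and integral $k$-clique covers}\label{sec:frac}

For $k=1$, an optimal cover of a perfect graph is built by repeatedly removing a clique that meets all maximum stable sets~\cite{GLS84}. For general $k$, we need either a vertex whose removal lowers $\alpha_k$ by $1$, or a clique whose removal lowers it by $k$. The next lemma shows that if there is no such vertex, then the classical choice of clique works.

\begin{lemma}\label{lem:step}
Let $n\ge1$, and let $w$ be a positive integer vector such that
\[
\alpha_k(G,w-\one_v)=\alpha_k(G,w)=\Psi^*_k(\ov G,w)\qquad\forall v\in V.
\]
Let $(y,z)$ be an optimal solution of~\eqref{eq:dual}. Then $y\ne0$, and every clique $Q$ with $y_Q>0$ satisfies
\[
\alpha_k(G,w-\one_Q)\le\alpha_k(G,w)-k.
\]
\end{lemma}

\begin{proof}
Fix $v\in V$, and let $A$ be a $k$-colorable set of maximum weight with respect to $w-\one_v$. Then
\[
\alpha_k(G,w)=w(A)-|A\cap\{v\}|\le\alpha_k(G,w)-|A\cap\{v\}|.
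\]
Thus $v\notin A$, and $\one_A$ maximizes $w^\top x$ over $\mc P_k(G)$. The constraint $x_v\le1$ is slack at this point, so $z_v=0$ by complementary slackness. As $v$ was arbitrary, $z=0$. It follows that $\sum_Qy_Q\one_Q\ge w$, so $y\ne0$, and that $\alpha_k(G,w)=km$ with $m=\sum_Qy_Q$.

Every stable set $I$ satisfies
\begin{equation}\label{eq:stable}
w(I)\le\sum_Qy_Q\,|Q\cap I|\le m.
\end{equation}
A $k$-colorable set of weight $km$ is a disjoint union of $k$ stable sets, and by~\eqref{eq:stable} each of them has weight exactly $m$. Hence $m$ is an integer.

Now let $y_Q>0$, and let $I$ be a stable set. If $I$ meets $Q$, then $(w-\one_Q)(I)\le m-1$ by~\eqref{eq:stable}. If not, then~\eqref{eq:stable} gives $w(I)\le m-y_Q<m$, and so $w(I)\le m-1$. Thus all stable sets have weight at most $m-1$ with respect to $w-\one_Q$, and $\alpha_k(G,w-\one_Q)\le k(m-1)$.
\end{proof}

\begin{theorem}\label{thm:frac}
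Let $w\in\mathbb Z_+^n$. Suppose that $\alpha_k(G,w')=\Psi_k^*(\ov G,w')$ for every integer vector $w'$ with $0\le w'\le w$. Then $\alpha_k(G,w)=\Psi_k(\ov G,w)$.
\end{theorem}

\begin{proof}
We use induction on $w(V)$. The case $w=0$ is trivial. Otherwise we delete the vertices of weight zero and assume that $w$ is positive. If $\alpha_k(G,w-\one_v)<\alpha_k(G,w)$ for some $v$, then
\[
\Psi_k(\ov G,w)\le\Psi_k(\ov G,w-\one_v)+1=\alpha_k(G,w-\one_v)+1\le\alpha_k(G,w).
\]
If there is no such $v$, then Lemma~\ref{lem:step} provides a nonempty clique $Q$ with
\[
\Psi_k(\ov G,w)\le\Psi_k(\ov G,w-\one_Q)+k=\alpha_k(G,w-\one_Q)+k\le\alpha_k(G,w).
\]
In both cases~\eqref{eq:chain} gives equality.
\end{proof}

Applying the theorem to the vectors $w=\one_U$ gives the following characterization.

\begin{corollary}\label{cor:frac}
A graph $G$ is $k$-perfect if and only if $\alpha_k(H)=\Psi_k^*(\ov H)$ for every induced subgraph $H$ of $G$.
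\end{corollary}

\section{Cliques in $k$-perfect graphs}\label{sec:cliques}

To turn Lemma~\ref{lem:step} into an algorithm, we must solve~\eqref{eq:dual}, which has one variable per clique. This requires an algorithm for maximum weight cliques. We obtain one from the following theorem. The second half of its proof is Gasparian's rank argument~\cite{Gas} for Lov\'asz's characterization of perfect graphs~\cite{Lov72}.

\begin{theorem}\label{thm:chi}
Every $k$-perfect graph $G$ satisfies $\chi(G)\le\max\{k,\omega(G)\}$.
\end{theorem}

\begin{proof}
Let $G$ be a counterexample with the fewest vertices, and write $\alpha=\alpha(G)$ and $\omega=\omega(G)$. A $k$-clique cover with $r$ cliques and remaining set $S$ satisfies $\omega r+|S|\ge n$. Therefore
\[
\alpha_k(G)=\Psi_k(\ov G)\ge n\min\{1,k/\omega\}.
\]
If $\omega\le k$, this says that $G$ is $k$-colorable, which is not the case. Hence $\omega>k$. Since $\alpha_k(G)\le k\alpha$, we obtain
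\begin{equation}\label{eq:small}
n\le\alpha\omega.
\end{equation}

Proper induced subgraphs of $G$ are $k$-perfect, so the theorem holds for them. In particular, $G-v$ is $\omega$-colorable for every $v$. Moreover, every stable set $I$ is disjoint from some clique of size $\omega$. Otherwise $\chi(G-I)\le\max\{k,\omega-1\}=\omega-1$, and $G$ would be $\omega$-colorable.

Let $I_0$ be a stable set of size $\alpha$. For each $v\in I_0$, fix a partition of $V\setminus\{v\}$ into $\omega$ stable sets. List all the resulting sets as $I_1,\dots,I_{\alpha\omega}$. We claim that a clique $Q$ of size $\omega$ is disjoint from $I_i$ for exactly one index $i\in\{0,\dots,\alpha\omega\}$. Indeed, $Q$ meets all classes of the partition of $V\setminus\{v\}$ if $v\notin Q$, and all but one of them if $v\in Q$. The claim follows because $|Q\cap I_0|\le1$.

For each $j$, choose a clique $Q_j$ of size $\omega$ that is disjoint from $I_j$. By the claim, the matrix $(\one_{I_i}^\top\one_{Q_j})_{i,j}$ has zeros on the diagonal and ones elsewhere. Its order is $\alpha\omega+1\ge2$, so it is nonsingular. Its entries are inner products of vectors in $\mathbb R^n$, so its rank is at most $n$. This contradicts~\eqref{eq:small}.
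\end{proof}

\begin{corollary}\label{cor:local}
Let $G$ be $k$-perfect and let $t=\max\{k-2,0\}$. Then $G[N(R)]$ is perfect for every clique $R$ of size $t$.
\end{corollary}

\begin{proof}
Let $U\subseteq N(R)$. If $G[U]$ has no edge, then $\chi(G[U])=\omega(G[U])$. Otherwise $G[U\cup R]$ has clique number $\omega(G[U])+t\ge k$ and chromatic number $\chi(G[U])+t$. These two numbers are equal by Theorem~\ref{thm:chi}.
\end{proof}

The value of $t$ cannot be lowered for $k\ge3$. The join of a $5$-cycle and a clique of size $k-3$ is $k$-colorable, and hence $k$-perfect.

\begin{corollary}\label{cor:clique}
Given a $k$-perfect graph and nonnegative rational vertex weights, a clique of maximum weight can be found in time $n^{\max\{k-2,0\}}$ times a polynomial in the input length. The polynomial does not depend on $k$.
\end{corollary}

\begin{proof}
Let $t=\max\{k-2,0\}$, and enumerate the cliques of size at most $t$. Every larger clique is the union of a clique $R$ of size $t$ and a clique of $G[N(R)]$. This graph is perfect by Corollary~\ref{cor:local}, and a maximum weight clique of a perfect graph can be found in polynomial time~\cite{GLS84}.
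\end{proof}

\section{Computing optimal solutions}\label{sec:alg}

Algorithm~\ref{alg:main} follows the proof of Theorem~\ref{thm:frac}. All values of $\alpha_k$ in it refer to induced subgraphs of a $k$-perfect graph. Each of them is obtained in time $n^{O(1)}$ by approximating $\theta_k$ and rounding to the nearest integer~\cite[Theorem 3.6]{BS}.

\begin{algorithm}[ht]
\caption{Optimal solutions in a $k$-perfect graph}\label{alg:main}
\begin{algorithmic}[1]
\Require a $k$-perfect graph $G=(V,E)$ and $k$
\State $A\gets V$
\For{$v\in V$}
  \If{$\alpha_k(G[A\setminus\{v\}])=\alpha_k(G)$} $A\gets A\setminus\{v\}$ \EndIf
\EndFor
\State $U\gets V$, \ $S\gets\emptyset$, \ $\mc Q\gets\emptyset$
\While{$U\ne\emptyset$}
  \If{$\alpha_k(G[U\setminus\{v\}])<\alpha_k(G[U])$ for some $v\in U$}
    \State move one such vertex $v$ from $U$ to $S$ \label{line:vertex}
  \Else
    \State find an optimal solution $(y,z)$ of~\eqref{eq:dual} for $G[U]$ with unit weights \label{line:lp}
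    \State choose $Q$ with $y_Q>0$, add $Q$ to $\mc Q$, and set $U\gets U\setminus Q$ \label{line:clique}
  \EndIf
\EndWhile
\Ensure the set $A$, and the cover with cliques $\mc Q$ and remaining set $S$
\end{algorithmic}
\end{algorithm}

For line~\ref{line:lp} we use the following property of the ellipsoid method~\cite[Lemma 6.5.15]{GLS88}. Suppose that a nonempty rational polytope is described by inequalities of polynomially bounded encoding length, and that a separation oracle returns only inequalities of this description. Then, for any rational objective, an optimal dual solution supported on inequalities returned by the oracle can be found in oracle-polynomial time.

\begin{theorem}\label{thm:main}
Let $G$ be a $k$-perfect graph on $n$ vertices. Algorithm~\ref{alg:main} finds a $k$-colorable set of size $\alpha_k(G)$ in time $n^{O(1)}$, and a $k$-clique cover of cost $\Psi_k(\ov G)$ in time $n^{k+O(1)}$. For graphs that are both perfect and $k$-perfect, and in particular for totally perfect graphs, the cover and a $k$-coloring of the set can be found in time $n^{O(1)}$.
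\end{theorem}

\begin{proof}
Throughout the first loop we have $\alpha_k(G[A])=\alpha_k(G)$. Hence the final set $A$ contains a $k$-colorable set $A'$ of size $\alpha_k(G)$. A vertex of $A\setminus A'$ would have been removed when it was examined, so $A=A'$.

In the second loop, consider the quantity
\[
k|\mc Q|+|S|+\alpha_k(G[U]).
\]
Initially it equals $\alpha_k(G)$, and line~\ref{line:vertex} does not increase it. Suppose that line~\ref{line:lp} is reached. Since $G$ is $k$-perfect, \eqref{eq:chain} gives $\alpha_k(G[U])=\Psi_k^*(\ov{G[U]})$. Thus Lemma~\ref{lem:step} applies to $G[U]$ with unit weights. It shows that a clique $Q$ with $y_Q>0$ exists, and that line~\ref{line:clique} does not increase the quantity either. Each iteration shrinks $U$. After at most $n$ iterations we therefore have a $k$-clique cover of cost at most $\alpha_k(G)$, and such a cover is optimal.

The algorithm evaluates $\alpha_k$ $O(n^2)$ times and executes line~\ref{line:lp} at most $n$ times. To separate a point $x$ from $\mc P_k(G[U])$, we first check the constraints $0\le x\le e$, and then find a clique of maximum $x$-weight. By Corollary~\ref{cor:clique} and the property of the ellipsoid method stated above, line~\ref{line:lp} takes time $n^{k+O(1)}$.

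If $G$ is perfect, we find the maximum weight clique directly by the algorithm of~\cite{GLS84}, so line~\ref{line:lp} takes time $n^{O(1)}$. The same paper gives an optimal coloring of $G[A]$ in polynomial time.
\end{proof}

The graph $G[U]$ in line~\ref{line:lp} can be far from perfect. Take any $k$-colorable graph, and extend each of its vertices to a clique of size $k+1$ by adding $k$ new vertices. If an induced subgraph $H$ contains exactly $r$ of these disjoint cliques, then deleting any one vertex from each of them leaves a $k$-colorable graph. Hence $\alpha_k(H)=\Psi_k(\ov H)=|V(H)|-r$. The whole graph is thus $k$-perfect, and the algorithm reaches line~\ref{line:lp} with $U=V$.

\section{Equality in the sandwich relation}\label{sec:equality}

We now study the graphs for which the SDP bound is exact. The facets of the theta body come from nonnegativity and clique inequalities~\cite{GLS86}, and the same holds for its variants~\cite{CT}. We need the following version for $\mc T_k(G)$, and we include a proof along the same lines.

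\begin{lemma}\label{lem:facet}
Let $a^\top x\le k$ be valid for $\mc T_k(G)$. Suppose that the set $\{x\in k\mc T_1(G):a^\top x=k\}$ contains $n$ affinely independent points, and a point $\bar x$ whose coordinates are all smaller than $1$. Then $a=\one_Q$ for a clique $Q$.
\end{lemma}

\begin{proof}
Let $x\in k\mc T_1(G)$. For small $\varepsilon>0$, the point $\bar x+\varepsilon(x-\bar x)$ lies in $k\mc T_1(G)\cap[0,1]^n=\mc T_k(G)$, and so $a^\top x\le k$. Thus the maximum of $a^\top x$ over $\mc T_1(G)$ equals $1$, and it is attained at $n$ affinely independent points.

Consider~\eqref{eq:sdp} with $1$ in place of $k$. The bounds on the diagonal of $X$ then follow from $\hat X\succeq0$ and can be dropped. The remaining program is strictly feasible: take a small positive diagonal, and much smaller positive entries on the nonedges. By strong duality, there are symmetric matrices $M\succeq0$ and $B\ge0$, where $B$ vanishes on the diagonal and on $E$, such that
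\begin{equation}\label{eq:certificate}
1-a^\top\diag(X)=\langle M,\hat X\rangle+\langle B,X\rangle
\end{equation}
for all symmetric $X$ that vanish on $E$.

If $X$ is optimal, then $\langle M,\hat X\rangle=0$, and so $M\hat X=0$. In particular, the first column of $\hat X$ lies in the kernel of $M$. This kernel therefore contains $n$ linearly independent vectors of the form $(1,x)$ with $a^\top x=1$. It follows that $M$ is a multiple of $bb^\top$, where $b=(1,-a)$.

We now compare coefficients in~\eqref{eq:certificate}. The constant term gives $M=bb^\top$. The coefficient of $X_{ii}$ gives $-a_i=-2a_i+a_i^2$, so $a_i\in\{0,1\}$. For distinct nonadjacent $i$ and $j$, the coefficient of $X_{ij}$ gives $a_ia_j=-B_{ij}\le0$. Hence the support of $a$ is a clique.
\end{proof}

Our first converse holds for all graphs and all $k$. For $k=1$ it is the known characterization of perfect graphs by their theta bodies~\cite{GLS86,CT}.

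\begin{theorem}\label{thm:weighted}
For any graph $G$ and any $k\ge1$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\alpha_k(G,w)=\theta_k(G,w)$ for all $w\in\mathbb Z_+^n$;
\item[(ii)] $\mc C_k(G)=\mc P_k(G)$;
\item[(iii)] $\alpha_k(G,w)=\Psi_k(\ov G,w)$ for all $w\in\mathbb Z_+^n$.
\end{enumerate}
In particular, (i) implies that $G$ is $k$-perfect.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:frac} shows that (ii) implies (iii), and~\eqref{eq:chain} shows that (iii) implies (i).

Assume (i). The polytope $\mc C_k(G)$ is full-dimensional and down-closed in $\mathbb R^n_+$. Consider one of its facets that is not defined by $x_v\ge0$ or $x_v\le1$ for any $v$. It is defined by an inequality $a^\top x\le k$ with rational $a\ge0$. By (i), applied to an integer multiple of $a$, this inequality is valid for $\mc T_k(G)$. The facet lies in $k\mc T_1(G)$ and contains $n$ affinely independent points. A point in its relative interior has all coordinates smaller than $1$, since otherwise the whole facet would lie in a hyperplane $x_v=1$. By Lemma~\ref{lem:facet}, the inequality reads $x(Q)\le k$ for a clique $Q$. This proves (ii).
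\end{proof}

Our second converse uses no weights, and it only requires the SDP bound to be an integer.

\begin{theorem}\label{thm:integer}
Suppose that $G$ is perfect or that $k\le2$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] $\theta_k(H)$ is an integer for every induced subgraph $H$ of $G$;
\item[(ii)] $\theta_k(H)=\alpha_k(H)$ for every induced subgraph $H$ of $G$;
\item[(iii)] $\theta_k(H)=\Psi_k(\ov H)$ for every induced subgraph $H$ of $G$;
\item[(iv)] $G$ is $k$-perfect.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:sandwich}, (iv) implies (ii) and (iii), and each of these implies (i).

Assume (i), and let $H$ be an induced subgraph. Choose an inclusion-minimal set $U\subseteq V(H)$ with $\theta_k(G[U])=\theta_k(H)$. Let $X$ be optimal in~\eqref{eq:sdp} for $G[U]$, and let $x=\diag(X)$. Deleting a vertex cannot increase $\theta_k$. Hence minimality and integrality give
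\[
x(U)-x_v\le\theta_k(G[U\setminus\{v\}])\le x(U)-1\qquad\forall v\in U.
\]
Thus $x=e$ and $\theta_k(H)=|U|$. To obtain (ii), it remains to show that $G[U]$ is $k$-colorable. As $e\in\mc P_k(G[U])$, we have $\omega(G[U])\le k$. This suffices if $G$ is perfect or $k=1$. If $k=2$, then $2X-J\succeq0$ is the Gram matrix of unit vectors, and adjacent vertices receive opposite vectors. Hence $G[U]$ has no odd cycle.

Assume (ii). We first show that $G$ is perfect also when $k\le2$. If it is not, let $H$ be a minimal imperfect induced subgraph, with $h$ vertices, stability number $\alpha\ge2$ and clique number $\omega\ge2$. Lov\'asz~\cite{Lov72} proved that $h=\alpha\omega+1$. Padberg~\cite{Pad} proved that $H$ has exactly $h$ stable sets of size $\alpha$, that their indicator vectors are linearly independent, and that each vertex lies in $\alpha$ of them.

Put $a=e/\alpha$. Since $\theta_k(H)=\alpha_k(H)\le k\alpha$, the inequality $a^\top x\le k$ is valid for $\mc T_k(H)$. It is tight at the $h$ points $k\one_I\in k\mc T_1(H)$, where $I$ is a maximum stable set. The average of these points is $(k\alpha/h)e$, and $k\alpha\le\omega\alpha<h$. By Lemma~\ref{lem:facet}, $a$ is a binary vector, which contradicts $\alpha\ge2$.

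So $G$ is perfect. Lemma~\ref{lem:bodies} and (ii) now give $\alpha_k(H)=\theta_k(H)=\Psi_k^*(\ov H)$ for all induced subgraphs $H$, and (iv) follows from Corollary~\ref{cor:frac}.
\end{proof}

We apply the theorem first with $k=1$, and then with the other values of $k$.

\begin{corollary}
A graph is totally perfect if and only if $\theta_k(H)$ is an integer for all $k\ge1$ and all its induced subgraphs $H$.
\end{corollary}

The hypothesis of Theorem~\ref{thm:integer} cannot be dropped. The Kneser graph $K(6,2)$ has fractional chromatic number $3$ and chromatic number $4$. The first fact gives $e/3\in\mc C_1\subseteq\mc T_1$, so $\theta_3(H)=\Psi_3(\ov H)=|V(H)|$ for all its induced subgraphs $H$. The second fact then shows that it is not $3$-perfect.

\section{Beyond $k$-perfect graphs}\label{sec:beyond}

In this section we repeatedly use that a perfect graph stays perfect when we add a \emph{simplicial} vertex, that is, a vertex whose neighborhood is a clique.

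\subsection{A reverse inequality for perfect graphs}

For a hypergraph, let $\tau$ be the least number of vertices that meet all edges, and let $\tau^*$ be its fractional relaxation. A theorem of Lov\'asz states that $\tau\le\frac r2\tau^*$ for every $r$-partite $r$-uniform hypergraph with $r\ge2$. Aharoni, Holzman and Krivelevich showed that the supremum of $\tau/\tau^*$ over these hypergraphs equals $r/2$. See~\cite{AHK} for both results.

\begin{theorem}\label{thm:reverse}
Every perfect graph $G$ on $n$ vertices satisfies
\[
n-\theta_k(G)\le n-\alpha_k(G)\le\frac{k+2}{2}\,\big(n-\theta_k(G)\big).
\]
The factor $(k+2)/2$ cannot be replaced by a number smaller than $k/2$.
\end{theorem}

\begin{proof}
The first inequality is part of~\eqref{eq:sandwich}. Let $x\in\mc T_k(G)$ attain $\theta_k(G)$, and put $z=e-x$. Then $z(V)=n-\theta_k(G)$, and $z(Q)\ge|Q|-k$ for every clique $Q$.

The set $D=\{v:z_v\ge2/(k+2)\}$ meets every clique of size $k+2$, and $|D|\le\frac{k+2}2z(D)$. Since $G$ is perfect, $G-D$ is $(k+1)$-colorable. Its cliques of size $k+1$ therefore form a $(k+1)$-partite $(k+1)$-uniform hypergraph, and $z$ is a fractional cover of this hypergraph. By Lov\'asz's theorem, some set $D'$ with $|D'|\le\frac{k+1}{2}z(V\setminus D)$ meets all of them. The graph $G-D-D'$ is perfect and has clique number at most $k$, so it is $k$-colorable. This proves the second inequality.

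The last statement is clear for $k=1$, so let $k\ge2$. Take a $k$-partite $k$-uniform hypergraph with at least one edge. Form the complete $k$-partite graph on its vertex classes, and for each hyperedge $f$ add a new vertex $v_f$ with neighborhood $f$. The resulting graph $G$ is perfect. Its cliques with more than $k$ vertices are exactly the sets $f\cup\{v_f\}$. In a set that meets all of them, $v_f$ can be replaced by a vertex of $f$. Hence $n-\alpha_k(G)=\tau$.

Let $z$ be an optimal fractional cover of the hypergraph, extended by zero to the new vertices. Then $e-z\in\mc P_k(G)=\mc T_k(G)$, and so $n-\theta_k(G)\le\tau^*$. The ratio $\tau/\tau^*$ can be made arbitrarily close to $k/2$.
\end{proof}

\subsection{Hardness results}

We finish by showing that three natural extensions of Theorem~\ref{thm:main} are impossible unless P${}={}$NP. For a graph $F$ with $m$ edges, let $F'$ be obtained by subdividing each edge twice. Then $\alpha(F')=\alpha(F)+m$, as observed by Poljak~\cite{Pol}. Computing $\alpha(F)$ is NP-hard for graphs of maximum degree $3$~\cite{GJS}, and we may assume that $F$ has no isolated vertices.

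First, $k$-perfection cannot be replaced by perfection. This complements the hardness of $\alpha_2$ proved in~\cite{AKKLR}.

\begin{proposition}
For each fixed $k\ge2$, computing $\Psi_k(\ov G)$ is NP-hard for perfect graphs $G$ with $\omega(G)=k+1$.
\end{proposition}

\begin{proof}
Let $F$ be as above. For each edge $f=\{u,v\}$ of $F$, create a triangle $T_f=\{u_f,v_f,q_f\}$. For each vertex $u$ of $F$, turn $T_u=\{u_f:f\ni u\}$ into a clique. The result is the line graph of a bipartite graph, namely of $F$ with each edge subdivided once and a pendant edge at each subdividing vertex. It is therefore perfect, and each of its cliques lies in some $T_u$ or $T_f$.

Let $\mc R$ consist of all sets $T_u$ and all pairs $\{u_f,q_f\}$ with $u\in f$. Extend each $R\in\mc R$ to a clique $R^+$ of size $k+1$ by adding $k+1-|R|$ new vertices with no neighbors outside $R^+$. The resulting graph $G$ is perfect, and $\omega(G)=k+1$. Consequently, $|V(G)|-\Psi_k(\ov G)$ is the largest number of disjoint cliques of size $k+1$.

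These cliques are the sets $R^+$ and, if $k=2$, the triangles $T_f$. In a family of disjoint cliques of size $k+1$, a triangle $T_f$ can be replaced by $\{u_f,q_f\}^+$. The intersection graph of the sets $R^+$ is $F'$. Hence $|V(G)|-\Psi_k(\ov G)=\alpha(F)+m$.
\end{proof}

Second, for $k\ge3$ we cannot require a coloring of the optimal set in all $k$-perfect graphs. Every $k$-colorable graph is $k$-perfect, so this would solve the $k$-coloring problem.

Third, in contrast to the case $k=1$, the theorem does not extend to vertex weights.

\begin{proposition}
For each fixed $k\ge3$, computing $\alpha_k(G,w)$ is NP-hard for graphs that are both perfect and $k$-perfect.
\end{proposition}

\begin{proof}
Each edge of $F$ corresponds to a path $u,a,b,v$ in $F'$. Add the chord $\{u,b\}$ to each such path. Then, for each edge of $F'$, add a new vertex adjacent to its two ends. The resulting graph $G_0$ arises from the bipartite graph formed by the paths $u,b,v$ by adding simplicial vertices of degree two. So $G_0$ is perfect, and $\omega(G_0)=3$. Let $n_0$ be its number of vertices.

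Every triangle of $G_0$ contains an edge of $F'$, and every edge of $F'$ forms a triangle with its own new vertex. The least number of vertices meeting all triangles is therefore the vertex cover number of $F'$. Since $G_0$ is perfect, we obtain $\alpha_2(G_0)=n_0-|V(F')|+\alpha(F)+m$.

Let $G$ be the join of $G_0$ and a clique $K$ of size $k-2\ge1$. Then $G$ is perfect, $\omega(G)=k+1$, and every clique of size $k+1$ contains $K$. If an induced subgraph $H$ has no clique of size $k+1$, then $\alpha_k(H)=\Psi_k(\ov H)=|V(H)|$. Otherwise deleting one vertex of $K$ makes $H$ $k$-colorable, and both parameters equal $|V(H)|-1$. Thus $G$ is $k$-perfect.

Give weight $n_0+1$ to the vertices of $K$ and weight $1$ to all others. Every optimal set contains $K$, so $\alpha_k(G,w)=(k-2)(n_0+1)+\alpha_2(G_0)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The sandwich theorem of~\cite{BS} gives the optimal values of the M$k$CS problem and the $k$-clique cover problem in $k$-perfect graphs. We showed that, for every fixed $k$, optimal solutions of both problems can also be found in polynomial time. We further proved two converses of the sandwich theorem, and a reverse inequality for all perfect graphs whose factor is optimal up to an additive $1$.

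Three questions remain open. For imperfect $k$-perfect graphs, the exponent in Theorem~\ref{thm:main} grows with $k$, and we do not know whether an optimal cover can be found in polynomial time when $k$ is part of the input. We also do not know whether (ii) implies (iv) in Theorem~\ref{thm:integer} for imperfect graphs and $k\ge3$. Finally, for $k\ge2$ we have not determined the best factor in Theorem~\ref{thm:reverse}, which lies between $k/2$ and $k/2+1$.

\end{document}
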